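# Constrained Pareto Set Identification with a Fixed Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a stochastic bandit in which each arm has several objective attributes and must also meet constraints on attributes that are unknown to the learner. With a fixed budget of $T$ pulls, the learner must return the Pareto set of the feasible arms. Previous work treats this problem in the fixed confidence setting. We propose Screened-SR, a parameter-free, polynomial-time algorithm that ranks the $K$ arms by estimated pairwise gaps. Its probability of error decays as $\exp(-\Omega(T/(H\log K)))$ for an explicit hardness index $H$. A corresponding guarantee holds simultaneously for every approximation tolerance. For Gaussian arms with threshold constraints, we prove a local minimax lower bound of the form $\exp(-O(T/H))$ around every instance. Earlier fixed budget lower bounds covered only special instances, even without constraints. We also show that the factor $\log K$ cannot be removed in general.

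## 1 Introduction

Many selection problems involve both trade-offs and hard requirements. An early vaccine trial may track several immune responses, with no agreed way of weighting them, while also imposing a limit on toxicity. The natural output of such a trial is the set of acceptable candidates that no other acceptable candidate beats on every response. Kone, Kaufmann and Richert (2025) introduced this task as *constrained Pareto set identification* and studied it in the fixed confidence setting. Often, however, the number of samples is fixed in advance.

To our knowledge, the achievable decay rate of the error probability under a fixed budget has remained open. Existing tools give three partial answers.

- Uniform sampling pays for the smallest gap on every arm.
- Classifying every arm as feasible or infeasible before comparing objectives gives no guarantee when an irrelevant arm lies on the constraint boundary.
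- The generic reduction from fixed confidence (Balagopalan et al. 2026) gives an exponent of order $T/\log T$, so it guarantees no positive decay rate.

The lower bound is also incomplete. Even without constraints, the bound of Kone, Kaufmann and Richert (2024) requires a special domination structure.

Our starting point is an idea of Faizal and Nair (2022) for a single objective. They read a pairwise gap off a two-armed lower bound and run Successive Rejects on estimates of that gap. In their gap, the advantage of one arm over another is *capped by the feasibility margin of the better arm*. With several objectives there is no single leader to compare against, and an arm that is clearly optimal may need further pulls only to decide the status of another arm. We therefore use capped margins between all pairs of arms to decide whose feasibility matters. A second pass then resolves the Pareto comparisons. The analysis rests on a locality lemma, which shows that coarse estimates of arms with large gaps cannot substantially distort the small gaps.

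The resulting algorithm is, around every instance, locally minimax optimal up to a factor $\log K$ and a constant determined by the noise covariance. The same lemma gives a Successive Rejects guarantee for arbitrary identification problems.

Section 2 sets up the problem and Section 3 states the lower bounds. Section 4 presents and analyses the algorithm. Section 5 gives two extensions and an example. The remaining proofs are in the appendices.

**Related literature:** Successive Rejects (SR) is due to Audibert, Bubeck and Munos (2010). Carpentier and Locatelli (2016) showed that its logarithmic factor is necessary. Degenne (2023) showed that a fixed budget problem need not admit an algorithm that is optimal at every instance, which is why we use a local minimax criterion. Guarantees that hold for all tolerances at once were obtained for best arm identification by Zhao et al. (2023), and for depth-two game trees by Li, Nguyen and Jun (2026).

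Auer et al. (2016) introduced the gaps for unconstrained Pareto set identification. Kone, Kaufmann and Richert (2024) used estimates of these gaps in their fixed budget algorithm EGE. Our second pass is a variant of EGE, and we do not improve their upper bound for exact unconstrained identification.

Katz-Samuels and Scott (2018, 2019) study identification of the feasible arms and of the best feasible arms. Other fixed budget problems with constraints and a single objective appear in Tang et al. (2024) and Mukherjee and Moharir (2026). Li et al. (2026) treat best feasible arm identification and Pareto set identification as separate tasks. Huang et al. (2018) use sup-norm stability radii for separable rewards under fixed confidence. Their analysis contains a coordinate-resetting step related to ours.

## 2 Problem formulation

There are $K\ge2$ arms. Arm $i$ has an unknown distribution with attribute vector $\theta_i\in\mathbb R^p$. Following Faizal and Nair (2022), we assume only that each attribute has an estimator, based on $n$ independent pulls, such that

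$$\mathbb P\big(|\hat\theta_{i,n}^\kappa-\theta_i^\kappa|\ge t\big)\le 2e^{-ant^2}\qquad\text{for all }t>0.\tag{1}$$

The first $d$ attributes are objectives, to be maximized. The *feasibility margin* of arm $i$ is $c_i=\psi(\theta_i)$, where $\psi$ is known and 1-Lipschitz for the sup norm. The feasible set is $F^*=\{i:c_i\ge0\}$. Taking $\psi$ to be a signed distance covers the polyhedral constraints of Kone, Kaufmann and Richert (2025). The unconstrained problem is the case $\psi\equiv+\infty$, in which $c_i$ is ignored.

We call $\mu_i=(\theta_i^1,\dots,\theta_i^d,c_i)$ the *profile* of arm $i$ and write $\mu=(\mu_1,\dots,\mu_K)$. All norms are sup norms, and $\mathbf 1$ is the all-ones vector. The plug-in estimate of $\mu_i$ is at least as accurate as the estimate of $\theta_i$.

The margin by which $k$ beats $j$ is $m(j,k)=\min_{\kappa\le d}(\mu_k^\kappa-\mu_j^\kappa)$. It satisfies

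$$m(j,j)=0,\qquad m(j,l)\ge m(j,k)+m(k,l).\tag{2}$$

Arm $k$ *dominates* arm $j$ if $m(j,k)>0$. For $F\subseteq[K]$, let

$$M_F(j)=\max_{k\in F\setminus\{j\}}m(j,k),\qquad \operatorname{Par}(F)=\{j\in F:M_F(j)\le0\},$$

with $\max\emptyset=-\infty$. The correct answer is $O(\mu)=\operatorname{Par}(F^*)$. It is empty exactly when no arm is feasible.

After at most $T$ adaptive pulls, the learner returns a set $\hat O$. For $\varepsilon\ge0$, we call $\hat O$ *$\varepsilon$-correct* if $\hat O=O(\lambda)$ for some profiles $\lambda$ with $\|\lambda-\mu\|\le\varepsilon$. Let $e_T(\mu,\varepsilon)$ be the probability that $\hat O$ is not $\varepsilon$-correct. Thus $e_T(\mu,0)$ is the usual probability of error. Finally, let $\ell_K=\sum_{k=1}^K1/k$.

## 3 Lower bound

We begin with the gaps, which appear in both the lower bound and the algorithm. For $j\ne k$, define

$$v(j,k)=\min\{c_k,\ m(j,k)\},\qquad \gamma_j=\max\Big\{|c_j|,\ \max_{k\ne j}v(j,k)\Big\}.$$

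The capped margin $v(j,k)$ measures how securely $k$ excludes $j$. For one objective and two feasible arms with $k$ better than $j$, it is the gap of Faizal and Nair, up to the scaling of the attributes. The quantity $\gamma_j$ is small when $j$ is near the constraint boundary and no arm securely excludes it.

The *screening gap* of arm $i$, and its *Pareto gap* within a set $F\ni i$, are

$$g_i=\min\Big\{\gamma_i,\ \min_{j\ne i}\max\{\gamma_j,\,-v(j,i)\}\Big\},\tag{3}$$

$$h_i^F=\min\Big\{|M_F(i)|,\ \min_{j\in F\setminus\{i\}}\max\{|M_F(j)|,\,-m(j,i)\}\Big\}.\tag{4}$$

In both cases, the gap is small if the arm is itself in doubt, or if it nearly excludes an arm that is in doubt.

Fix a scale $r>0$. Call $F$ *$r$-plausible* if $\{i:c_i>r\}\subseteq F\subseteq\{i:c_i\ge-r\}$. Let

$$A(r)=\{j:\gamma_j\le r\},\qquad B(r,F)=\{i\in F:h_i^F\le r\}.$$

Equivalently, $B(r,F)$ consists of the members of the *$r$-close pairs* of $F$. These are the ordered pairs $(j,k)$ of distinct arms of $F$ with $M_F(j)\le r$ and $m(j,k)\ge-r$. The hardness index is defined by

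$$N_\mu(r)=|A(r)|+\max_{F\ r\text{-plausible}}|B(r,F)|,\qquad H_\varepsilon(\mu)=\sup_{r\ge\varepsilon,\ r>0}\frac{N_\mu(r)}{r^2}.$$

The function $N_\mu$ is a nondecreasing, right-continuous step function bounded by $2K$. Hence the supremum is attained whenever it is finite. Since $\gamma_j$ and $h_i^F$ are 2-Lipschitz in the profiles,

$$N_\lambda(s)\le N_\mu\big(s+2\|\lambda-\mu\|\big).\tag{5}$$

When $H_0<\infty$, weak and strict domination give the same answer. Without constraints, $H_0$ is within a factor 4 of the index $H_2$ of Kone, Kaufmann and Richert (2024); see Appendix A.

For the lower bounds, a pull of arm $i$ returns a sample from $\mathcal N(\theta_i,\Sigma)$, with $\Sigma$ known and nonsingular. The constraints are thresholds:

$$\psi(\theta)=\min_{\kappa\le p}(\theta^\kappa-\tau_\kappa),\qquad\tau_\kappa\in\mathbb R\cup\{-\infty\}.$$

This covers separate constraint attributes, minimum levels on the objectives, and the unconstrained problem. Put $q=\mathbf 1^\top\Sigma^{-1}\mathbf 1$.

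**Theorem 1.** *Let $\mu$ be any instance, and let $r>0$ satisfy $N_\mu(r)\ge1$. There is a set $\Lambda$ of at most $K+1$ instances, each satisfying*

$$\|\lambda-\mu\|\le16r\qquad\text{and}\qquad H_0(\lambda)\le129^2\,H_r(\mu),$$

*such that, for every budget $T$ and every algorithm,*

$$\max_{\lambda\in\Lambda}e_T(\lambda,r/10)\ge\frac14\exp\Big(-\frac{240\,q\,T r^2}{N_\mu(r)}\Big).$$

Choose $r$ to attain $H_\varepsilon(\mu)$. The exponent is then $240qT/H_\varepsilon(\mu)$, and the instances in $\Lambda$ are at most a constant factor harder than $H_\varepsilon(\mu)$. The bound applies even to a learner that is told $\mu$ and $r$.

Controlling $H_0(\lambda)$ is the main difficulty. Moving one arm can create near-ties with many others, and a bound on such an instance would say nothing about the tightness of the index. The proof in Appendix A avoids this by placing the arms on interleaved lattices.

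Over a whole hardness class, a further logarithmic factor is lost.

**Proposition 2.** *Let $p=d+1$, with a single constraint on the last attribute. For every $h>0$, every $T$ and every algorithm, some instance $\lambda$ with $H_0(\lambda)\le h$ has*

$$e_T(\lambda,0)\ge\tfrac14\exp\big(-6qT/(h\,\ell_K)\big).$$

## 4 The Screened-SR algorithm

**Algorithm description:** The algorithm calls an SR routine twice. In each phase, the routine stops pulling the arm with the largest estimated gap. We say that this arm is *retired*. It is neither accepted nor rejected at that point, and its last estimate stays in all later gap computations.

> **Retire**(set of arms $F$, gap functions, budget $T'$)
>
> 1. Set $n_k=\lceil (T'-K)/(k\ell_K)\rceil$. Make all arms of $F$ active.
> 2. For $k=|F|,\dots,1$:
>    - Pull each of the $k$ active arms until it has $n_k$ samples in this call, and update its estimate.
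>    - Evaluate the gaps at the current estimates of all arms of $F$.
>    - Retire an active arm with the largest gap, breaking ties arbitrarily.
> 3. Return the estimates.
>
> **Screened-SR**$(T)$
>
> 1. Run Retire on $[K]$ with the gaps (3) and budget $T/2$. Let $\hat F=\{i:\hat c_i\ge0\}$.
> 2. If $|\hat F|\le1$, return $\hat F$. Otherwise run Retire on the objectives of $\hat F$, with fresh samples, the gaps $h^{\hat F}$ and budget $T/2$.
> 3. Return the empirical Pareto set of $\hat F$.

Without constraints, the first pass is skipped and $\hat F=[K]$. Each call uses at most $\sum_kn_k\le T'$ pulls. The gap computations take $O(dK^3)$ time in total. The algorithm needs none of $a$, $\varepsilon$ or $H_\varepsilon$.

*Remark:* The first pass does not try to recover $F^*$. It may misjudge many arms. The cap in $v$ ensures that, up to the tolerance, each misjudged arm is dominated by a feasible arm that was judged correctly.

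**Performance evaluation:**

**Theorem 3.** *Assume (1) and $T>2K$. For every instance and every $\varepsilon\ge0$, Screened-SR satisfies*

$$e_T(\mu,\varepsilon)\le4pK^2\exp\Big(-\frac{a\,(T-2K)}{8192\,\ell_K\,H_\varepsilon(\mu)}\Big).$$

The theorem has three consequences.

- Let $r$ attain $H_\varepsilon(\mu)$, and consider the Gaussian instances within $16r$ of $\mu$ that have $H_0\le129^2H_\varepsilon(\mu)$. No algorithm has a worst-case decay rate on this class above $240q/H_\varepsilon(\mu)$. Screened-SR attains $\Omega(a/(H_\varepsilon(\mu)\log K))$ on all these classes simultaneously.
- For unit variances and pairwise correlations $1/2$, we have $a=1/2$ and $q<2$. The two rates then differ by $O(\log K)$, uniformly in the number of attributes. For independent unit-variance attributes, $q=p$. By Proposition 2, the factor $\log K$ cannot be removed from Theorem 3.
- Since $H_\varepsilon\le2K/\varepsilon^2$, the guarantee remains useful when exact ties make $H_0$ infinite.

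**Proof of Theorem 3:** We use four lemmas, proved in Appendix B.

Consider points $x=(x_i)_i$ with one vector per arm. Let $(Z_i)_i$ be nonempty closed sets of such points, and let $D_i(x)$ be the distance from $x$ to $Z_i$. A *free move* changes a single arm $j$ along a closed line segment that does not meet $Z_j$. The family is *coherent* if, for every $i$, every free move that starts in $Z_i$ ends in $Z_i$.

**Lemma 4.** *In either pass, let $Z_i$ be the zero set of the gap of arm $i$. This family is coherent, and the gap of arm $i$ lies between $D_i$ and $2D_i$. In the second pass, free moves preserve the Pareto set.*

Call arm $i$ *$\varepsilon$-settled* if its final estimate is within $\frac14\max\{D_i(\mu),\varepsilon\}$ of the truth. Let $D_{(k)}$ be the $k$-th smallest of the $D_i(\mu)$, and put $\rho_k=\max\{D_{(k)},\varepsilon\}$. In the phase with $k$ active arms, let $\eta_k$ be their largest estimation error and let $\hat g_k$ be the gap of the arm retired.

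**Lemma 5.** *Run Retire with gaps between $D_i$ and $2D_i$, for a coherent family.*

*(a) If $\eta_k\le\rho_k/16$ for all $k$, then every arm is $\varepsilon$-settled. Moreover, $\hat g_k\ge3\rho_k/4$ whenever $\rho_k>4\varepsilon$.*

*(b) If $\eta_k\le\hat g_k/12$ for all $k$, then every arm is $0$-settled.*

**Lemma 6.** *Let $r>0$ and $r\ge\varepsilon$. At the true profiles, $|\{i:g_i\le r\}|\le N_\mu(2r)$. If every arm is $\varepsilon$-settled in the first pass, then also $|B(r,\hat F)|\le N_\mu(r)$.*

**Lemma 7.** *If every arm is $\varepsilon$-settled in both passes, then the output is $\varepsilon$-correct.*

Write $H=H_\varepsilon(\mu)$, which we may assume finite. Draw the samples for both passes in advance. Let $\mathcal E(L)$ be the event that, in both passes and for all $k\in[K]$, every attribute estimate based on $n_k$ samples has error at most $\sqrt{L/(an_k)}$. By (1),

$$\mathbb P(\mathcal E(L)^c)\le4pK^2e^{-L}.\tag{6}$$

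Take $L=a(T-2K)/(8192\,\ell_KH)$ and work on $\mathcal E(L)$. In the first pass, Lemmas 4 and 6 give

$$|\{i:D_i(\mu)\le r\}|\le N_\mu(4r)\le16r^2H\qquad(r\ge\varepsilon,\ r>0).$$

Hence $\rho_k>0$ and $k\le16\rho_k^2H$. It follows that

$$\eta_k\le\sqrt{\frac{L}{an_k}}\le\frac1{64}\sqrt{\frac kH}\le\frac{\rho_k}{16}.\tag{7}$$

By Lemma 5, every arm is $\varepsilon$-settled in the first pass. The second part of Lemma 6 now gives the same count, and therefore (7), for the second pass. Lemmas 5 and 7 show that the output is $\varepsilon$-correct, and (6) completes the proof. ∎

## 5 Extensions and an example

The two results in this section are proved in Appendix C.

**Arbitrary identification problems.** Let $f$ be any answer function on $(\mathbb R^p)^K$ that depends on every arm. Let $Z_i$ be the set of points at which arm $i$ is *pivotal*: every neighbourhood contains two points that differ only in arm $i$ and have different answers. Define $D_i$ as before, order the values $D_i(\theta)$, and put

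$$G_\varepsilon=\max_k\frac{k}{\max\{D_{(k)},\varepsilon\}^2}.$$

**Theorem 8.** *Run Retire once on the attribute vectors, with gaps $D_i$ and budget $T>K$, and return $f$ of the estimates. For every $\varepsilon\ge0$, the output equals $f(\theta')$ for some $\theta'$ within $\varepsilon$ of $\theta$, except with probability at most*

$$2pK^2\exp\Big(-\frac{a(T-K)}{256\,\ell_KG_\varepsilon}\Big).$$

For separable rewards, $G_0$ is at most the hardness index of Huang et al. (2018). Theorem 8 is therefore a fixed budget counterpart of their result. For a general $f$, the distances $D_i$ may be expensive to compute.

**Why two passes?** For our problem, the guarantee of Theorem 8 can be polynomially weaker than that of Theorem 3. Take $d=3$ and $K=n^2+n$, with two kinds of arms.

- *Gate* $j\in[n]$ has objectives $K\cdot(n^2+j,\ n^2+j,\ j)$ and feasibility margin $-1$.
- *Follower* $u\in[n^2]$ has objectives $K\cdot(u,\ -u,\ \lceil u/n\rceil)$ and feasibility margin $K$.

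All margins $m$ are multiples of $K$. Between distinct arms, the only zero margins are those from follower $u$ to gate $\lceil u/n\rceil$. Making that gate feasible makes $u$ pivotal. Hence $D_u\le1$ for every follower, and $G_0\ge n^2$.

On the other hand, $N_\mu(r)=0$ for $r<1$. For $1\le r<K$, the set $A(r)$ contains only gates. The close pairs of a plausible set involve only its highest gate and that gate's $n$ followers. For $r\ge K$ we have $N_\mu(r)/r^2\le1$. Thus $H_0\le2n+1$, and screening improves the exponent by a factor of order $\sqrt K$.

**Combination with a fixed confidence algorithm.** At moderate budgets, the reduction of Balagopalan et al. (2026) may give a better bound than Theorem 3 on some instances. Using their geometric grid of confidence levels, one can obtain both guarantees.

Suppose that a fixed confidence algorithm, run with risk $e^{-L}$, returns a wrong answer with probability at most $e^{-L}$. Suppose also that it exceeds $UL+V$ pulls with probability at most $e^{-L}$, where $U$ and $V$ are unknown. Put $J=\lceil\log_2T\rceil$. Let $L_{\rm FC}$ be the largest $L\in\{1,2,4,\dots,2^{J-1}\}$ with $UL+V\le T/J$, or $0$ if there is none. Let $L_{\rm SR}=a(T-2K)/(8192\,\ell_KH_0)$.

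**Proposition 9.** *If $a$ is known and $T>2K$, there is an algorithm with budget $2T$ whose probability of error is at most $(4pK^2+3)\exp(-\max\{L_{\rm SR},L_{\rm FC}\})$.*

## 6 Concluding Remarks

Capped pairwise gaps determine the local minimax decay rate of constrained Pareto set identification, up to a factor $\log K$ and a covariance-dependent constant. Several refinements remain open. Our upper bound allows any Lipschitz constraint function, while the lower bound is proved only for thresholds. With independent noise the bounds differ by an additional factor $p$, which matters when there are many attributes. We also do not determine at which individual instances the factor $\log K$ is needed. The constants have not been optimized, and we report no simulations.

## A Proofs for Section 3

We use a standard inequality (Lattimore and Szepesvári 2020, Theorem 14.2 and Lemma 15.1). Suppose that instance $Q'$ is obtained from $Q$ by adding $t\mathbf 1$ to the mean of arm $i$, and that $O(Q')\ne O(Q)$. If $T_i$ is the number of pulls of arm $i$, then

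$$\max\{e_T(Q,0),\,e_T(Q',0)\}\ge\tfrac14\exp\big(-\tfrac12qt^2\,\mathbb E_Q[T_i]\big).\tag{8}$$

### Proof of Theorem 1

In Steps 1 and 2 we measure attributes and thresholds in units of $r$, so that $r=1$. Let $m_0$ denote the margins between the coordinatewise rounded vectors $\lfloor\theta_i\rfloor$. These margins are integers and $|m_0-m|<1$. Therefore $m\le1$ implies $m_0\le1$, and $m\ge-1$ implies $m_0\ge-1$.

**Step 1: well-separated instances.** Take a 1-plausible set $F$ and numbers $b_i\in\{-2,0,2\}$ for $i\in F$. Let $z_i\in\mathbb Z^d$ be the objective part of $\lfloor\theta_i\rfloor+b_i\mathbf 1$. Let $P\subseteq F$ contain one arm for each distinct maximal vector of $\{z_i:i\in F\}$ in the coordinatewise order.

Define the instance $Q$ to have means $\lfloor\theta_i\rfloor+s_i\mathbf 1$, where

$$s_i=\begin{cases}5+b_i,&i\in P,\\ 9/2+b_i,&i\in F\setminus P,\\ -2,&i\notin F.\end{cases}$$

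For an arm $i$ with $c_i(\mu)\ge-1$, let $Q^i$ be obtained from $Q$ by adding $\frac{33}4\mathbf 1$ to arm $i$. All these instances are within distance 16 of $\mu$.

Rounding lowers a feasibility margin by an amount in $[0,1]$, and adding $t\mathbf 1$ adds $t$ to it. So in $Q$, the arms of $F$ have feasibility margin at least $1/2$ and the other arms have margin at most $-1$. In $Q^i$, arm $i$ also has margin at least $1/2$.

In $Q$, each $j\in F\setminus P$ is dominated by an arm of $P$ with margin at least $1/2$. For $j\in P$, maximality and integrality give $m_Q(j,k)\le-1$ for $k\in P\setminus\{j\}$, and $m_Q(j,k)\le-1/2$ for $k\in F\setminus P$. Hence $O(Q)=P$.

In $Q^i$, every margin between $i$ and another arm lies in $\frac14+\frac12\mathbb Z$. Each $j\in F\setminus P$ other than $i$ remains dominated with margin at least $1/2$. Consequently, each of the instances $\lambda=Q,Q^i$, with feasible set $F'$, satisfies

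$$|c_j|\ge\tfrac12\quad\text{for all }j,\qquad |M_{F'}(j)|\ge\tfrac14\quad\text{for all }j\in F'.$$

This has two consequences. First, the answer is constant within distance $1/10$ of $\lambda$, so $e_T(\lambda,1/10)=e_T(\lambda,0)$. Second, $N_\lambda(s)=0$ for $s<1/4$. For $s\ge1/4$, inequality (5) gives

$$N_\lambda(s)\le N_\mu(s+32)\le(129s)^2H_1(\mu).$$

Thus $H_0(\lambda)\le129^2H_1(\mu)$, as required.

**Step 2: many arms change the answer.** We give three choices of $F$ and $(b_i)$. Each comes with a set $I$ of arms such that $O(Q^i)\ne O(Q)$ for all $i\in I$.

*Case 1: arms of doubtful feasibility.* Take $F=\{k:c_k>1\}$, $b\equiv0$ and $I_1=A(1)$. An arm $i\in I_1$ is not in $F$, so it is not in $O(Q)$. For $k\in F$, the bound $v(i,k)\le1$ forces $m(i,k)\le1$. Hence $m_Q(i,k)\le8<33/4$, and $i\in O(Q^i)$.

In the other two cases, $F$ is a 1-plausible set that maximizes $|B(1,F)|$. Let $R_1$ and $R_2$ be the sets of first and second members of its 1-close pairs.

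*Case 2: first members.* For each $j\in R_1$, fix a close pair $(j,k(j))$. A uniformly random subset of $F$ contains $j$ but not $k(j)$ with probability $1/4$. So there is a set $S\subseteq F$ for which

$$I_2=\{j\in R_1\cap S:k(j)\notin S\}$$

has at least $|R_1|/4$ elements. Set $b=-2$ on $S$ and $b=0$ elsewhere.

For $j\in I_2$, we have $z_{k(j)}\ge z_j+\mathbf 1$, so $j\notin O(Q)$. Since $M_F(j)\le1$ under $\mu$, we also have $m_Q(j,l)\le7/2$ for all $l\in F\setminus\{j\}$. Hence $j\in O(Q^j)$.

*Case 3: second members.* Let $C=\{j\in F:M_F(j)\le1\}$. Let $W\subseteq C$ contain one arm for each distinct *minimal* rounded objective vector in $C$. Set $b=2$ on $W$ and $b=0$ elsewhere.

For $w\in W$ and $l\in F\setminus\{w\}$, some coordinate of $z_l-z_w$ is at most $-1$. This follows from minimality if $l\in W$, and from $m_0(w,l)\le1$ otherwise. Hence $W\subseteq P$. Put

$$I_3=\{k\in F:m_0(w,k)\ge-1\text{ for some }w\in W\setminus\{k\}\}.$$

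For such $k$ and $w$, we have $m_Q(w,k)\ge-7/2$. Thus $w\in O(Q)\setminus O(Q^k)$.

To count $I_3$, choose for each $j\in C$ an arm $w(j)\in W$ with $m_0(w(j),j)\ge0$. If $(j,k)$ is a close pair, then $m_0(w(j),k)\ge-1$ by (2). So $k\in I_3$ unless $k=w(j)$. In that exceptional case $j\ne w(j)$, which gives $j\in I_3$. Therefore $R_2\subseteq I_3\cup w(I_3\cap C)$, and $|R_2|\le2|I_3|$.

**Step 3: change of measure.** The three cases give

$$N_\mu(r)\le|I_1|+4|I_2|+2|I_3|.$$

So one of them has $|I|\ge N_\mu(r)/7$. For that case, let $\Lambda=\{Q\}\cup\{Q^i:i\in I\}$. Under any algorithm, some $i\in I$ has $\mathbb E_Q[T_i]\le7T/N_\mu(r)$. Apply (8) in the original units, with $t=33r/4$, and note that $\frac72(33/4)^2<240$. ∎

### Proof of Proposition 2

The construction follows the approach of Carpentier and Locatelli (2016). In $Q$, let all objectives be 0 and let $c_i=-\sqrt i$. Obtain $Q^i$ by adding $2\sqrt i\,\mathbf 1$ to arm $i$. Then $O(Q)=\emptyset$ and $O(Q^i)=\{i\}$.

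Each of these instances has $N(r)=0$ for $r<1$. For $r\ge1$, we have $|A(r)|\le r^2$, and every plausible set has at most $r^2+1$ arms. Hence $H_0\le3$.

Some $i$ has $\mathbb E_Q[T_i]\le T/(i\ell_K)$, so the exponent in (8) is at most $2qT/\ell_K$. Running the same argument with all profiles multiplied by $\sqrt{3/h}$ gives the claim. ∎

### Comparison with the unconstrained gaps

Write $M=M_{[K]}$ and $h_i=h_i^{[K]}$. By Lemma 1 of Kone, Kaufmann and Richert (2024), their gap is $\Delta_i=M(i)$ for a dominated arm. For a Pareto optimal arm, it is

$$\Delta_i=\min\Big\{|M(i)|,\ \min_{j\ne i}\big[M(j)^++(-m(j,i))^+\big]\Big\}.$$

Since $M(j)\ge m(j,i)$, the inner maximum in (4) equals $\max\{M(j)^+,(-m(j,i))^+\}$. For a dominated arm $i$, (2) gives $M(j)^+-m(j,i)\ge M(i)$. In both cases $\Delta_i/2\le h_i\le\Delta_i$. With $H_2=\max_kk/\Delta_{(k)}^2$, it follows that $H_2\le H_0\le4H_2$.

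## B Complete proof of Theorem 3

### Proof of Lemma 4

We treat the two passes together. In the second pass, write $v=m$ and $\gamma_j=|M_{\hat F}(j)|$, so that (4) takes the form (3). In both passes, $v(j,k)\le\gamma_j$ for $k\ne j$, and adding $t\mathbf 1$ to arm $k$ adds $t$ to $v(j,k)$.

*Distances.* Let $r=g_i(x)$. Choose a witness $j$, meaning that $\gamma_j\le r$ and either $j=i$ or $v(j,i)\ge-r$. Choose an arm $b$ as follows.

- If $j\ne i$, let $b=i$.
- If $j=i$ in the second pass, let $b\ne j$ maximize $m(j,\cdot)$.
- If $j=i$ in the first pass, no $b$ is needed.

Whenever $b$ is defined, $|v(j,b)|\le r$. Subtract $v(j,b)\mathbf 1$ from arm $b$, and subtract $r\mathbf 1$ from every arm other than $j$ and $b$. In the first pass, also set $c_j=0$. The new point has $\gamma_j=0$, and $v(j,b)=0$ if $b$ is defined. It therefore lies in $Z_i$. So $Z_i$ is nonempty and $D_i\le g_i$. Since $g_i$ is 2-Lipschitz, $Z_i$ is closed and $g_i\le2D_i$.

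*Coherence.* Let $x\in Z_i$ have witness $j$. Then $x\in Z_j$ as well, so a free move from $x$ changes some arm $k\notin\{i,j\}$. Among the terms that define $\gamma_j$, only $v(j,k)$ changes, and it starts at a value at most 0.

At any point of the segment where $v(j,k)=0$, we would have $\gamma_j=0$ and hence $g_k=0$. This is impossible on a free move. So $v(j,k)<0$ throughout, $\gamma_j$ remains 0, and the endpoint lies in $Z_i$.

*The Pareto set.* Suppose that moving arm $k$ changes whether $j$ is Pareto optimal. If $j=k$, then $M_{\hat F}(k)=0$ somewhere on the segment. If $j\ne k$, then the unchanged margins $m(j,l)$ are all at most 0, and $m(j,k)=0$ somewhere on the segment. In either case the segment meets $Z_k$, so the move is not free. ∎

### The locality lemma

**Lemma 10.** *Let $(Z_i)$ be coherent, and let $\eta\ge0$ and $0<\alpha<1$. Suppose that*

$$\|y_j-x_j\|\le\max\{\eta,\alpha D_j(x)\}\qquad\text{for all }j.$$

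*(a) Finitely many free moves take $y$ to a point within $\eta$ of $x$.*

*(b) For every $i$, $\ D_i(y)\ge\min\{D_i(x)-\eta,\ (1-\alpha)D_i(x)\}$.*

*Proof.* Start from any point $z$, and let $s=\|z-y\|$. Repeat the following step. Let $u$ be the current distance to $x$, and let $j$ be an arm that attains it. If $0<u<D_j(x)$, reset arm $j$ to $x_j$. Otherwise stop.

Each reset is a free move, because its segment stays within $u<D_j(x)$ of $x$. No arm is reset twice, so the process ends. At the end, either $u=0$, or $u$ is attained by an arm $j$ that was never reset and has $D_j(x)\le u$. In both cases,

$$u\le s+\max\{\eta,\alpha u\}.\tag{9}$$

Taking $z=y$ gives $u\le\eta$, which is (a).

For (b), let $z\in Z_i$ be nearest to $y$, so that $s=D_i(y)$. By coherence, the final point lies in $Z_i$, and therefore $u\ge D_i(x)$. By (9), $s\ge\min\{u-\eta,(1-\alpha)u\}$, which proves (b). ∎

### Proof of Lemma 5

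Suppose that the current estimates $x$ satisfy

$$\|x_j-\mu_j\|\le\max\{\eta,\ D_j(\mu)/4\}\qquad\text{for all }j.\tag{10}$$

Lemma 10 gives, for every $j$,

$$D_j(x)\ge\min\{D_j(\mu)-\eta,\ \tfrac34D_j(\mu)\}.\tag{11}$$

If $D_j(\mu)/4>\eta$, then (11) yields $D_j(\mu)/4\le D_j(x)/3$. So $\|x_j-\mu_j\|\le\max\{\eta,D_j(x)/3\}$ for all $j$. Applying Lemma 10 in the opposite direction gives

$$D_i(\mu)\ge\min\{D_i(x)-\eta,\ \tfrac23D_i(x)\}.$$

An arm with estimated gap at least $12\eta$ has $D_i(x)\ge6\eta$. Thus, under (10),

$$\text{the estimated gap of }i\text{ is at least }12\eta\quad\Longrightarrow\quad D_i(\mu)\ge4\eta.\tag{12}$$

Both parts now follow by induction over the phases. Assume that the arms retired so far are settled.

(a) If $\rho_k\le4\varepsilon$, the arm retired next has error at most $\varepsilon/4$ and is settled. Otherwise $\rho_k=D_{(k)}$. Put $\eta=\rho_k/16>\varepsilon/4$, so that (10) holds. One of the $k$ active arms has $D_j(\mu)\ge\rho_k$. By (11), $\hat g_k\ge\frac34\rho_k=12\eta$. By (12), the retired arm $i$ has error at most $\eta\le D_i(\mu)/4$.

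(b) Condition (10) holds with $\eta=\hat g_k/12$, and (12) again shows that the retired arm is settled. ∎

### Misjudged arms

Call an arm *misjudged* if it belongs to exactly one of $\hat F$ and $F^*$.

**Lemma 11.** *Suppose that every arm is $\varepsilon$-settled in the first pass. If $i$ is misjudged and $\gamma_i>\varepsilon$, then $\gamma_i\ge4|c_i|$, and some $k\in\hat F\cap F^*$ has $m(i,k)\ge\gamma_i$.*

*Proof.* Since $D_i\le g_i\le\gamma_i$, we have $|c_i|\le|\hat c_i-c_i|\le\gamma_i/4$. Thus $\gamma_i=v(i,k)$ for some $k\ne i$. This arm has $c_k\ge\gamma_i>0$ and $m(i,k)\ge\gamma_i$.

Suppose that $k$ is misjudged. Since $\gamma_k\ge c_k>\varepsilon$, the same argument gives an arm $l$ with $v(k,l)=\gamma_k\ge4c_k>\gamma_i$. By (2), $m(i,l)\ge m(k,l)>0$. Hence $l\ne i$ and $v(i,l)\ge v(k,l)>\gamma_i$. This contradicts the definition of $\gamma_i$. ∎

### Proof of Lemma 6

*First pass.* Let $W$ be the set of arms in $A(r)$ that dominate no arm of $A(r)$. The set $F=\{k:c_k>r\}\cup W$ is $r$-plausible. Every $w\in W$ has $M_F(w)\le r$. Indeed, no arm of $W$ dominates $w$, and $v(w,k)\le r$ implies $m(w,k)\le r$ when $c_k>r$.

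Let $g_i\le r$ and $i\notin A(r)$. Then $c_i\ge-r$, and some $j\in A(r)$ has $m(j,i)\ge-r$. There are two cases.

- Suppose $c_i\le r$. By (2), $m(i,k)\le m(j,k)+r$ for every $k$. So $v(i,j)\le r$, and $v(i,k)\le v(j,k)+r\le2r$ for $k\notin\{i,j\}$. Thus $i\in A(2r)$.
- Suppose $c_i>r$. Some $w\in W$ equals $j$ or is dominated by $j$. By (2), $m(w,i)\ge-r$. So $(w,i)$ is an $r$-close pair of $F$.

Therefore $|\{i:g_i\le r\}|\le|A(2r)|+|B(r,F)|\le N_\mu(2r)$.

*Second pass.* Obtain $F$ from $\hat F$ by correcting every misjudged arm $l$ with $|c_l|>r$. Then $F$ is $r$-plausible. By Lemma 11, each corrected arm $l$ has $m(l,k)>4r$ for some $k\in\hat F\cap F$.

Let $(j,i)$ be an $r$-close pair of $\hat F$. By (2), every corrected arm $l$ satisfies

$$m(j,l)\le m(j,k)-m(l,k)<-3r.$$

So $l\notin\{i,j\}$, and adding $l$ cannot raise the largest margin over $j$ above $r$. Thus $(j,i)$ is also an $r$-close pair of $F$, and $|B(r,\hat F)|\le|B(r,F)|\le N_\mu(r)$. ∎

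### Proof of Lemma 7

Apply Lemma 10(a) to the second-pass estimates, with $\eta=\varepsilon/4$ and $\alpha=1/4$. By Lemma 4, we obtain objective vectors $(y_i)_{i\in\hat F}$, within $\varepsilon/4$ of the truth, whose Pareto set is $\hat O$. If the second pass was skipped, let $y$ be the true objectives.

Define $\lambda$ from $\mu$ by two changes. Replace the objectives on $\hat F$ by $y$. Replace $c_i$ by $\hat c_i$ for each misjudged arm with $\gamma_i\le\varepsilon$. Then $\|\lambda-\mu\|\le\varepsilon/4$.

The feasible set $F'$ of $\lambda$ differs from $\hat F$ only in misjudged arms with $\gamma_i>\varepsilon$. By Lemma 11, each such arm is dominated under $\lambda$, with margin at least $\gamma_i-\varepsilon/2>0$, by an arm of $F'\cap\hat F$. Domination is transitive, so deleting these arms does not change a Pareto set. Under $\lambda$, therefore,

$$O(\lambda)=\operatorname{Par}(F')=\operatorname{Par}(F'\cap\hat F)=\operatorname{Par}(\hat F)=\hat O.\qquad∎$$

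## C Proofs for Section 5

### Proof of Theorem 8

Each $Z_i$ is closed. Along a free move, $f$ is locally constant and hence constant. In particular, $Z_i$ is nonempty, because $f$ depends on arm $i$.

To prove coherence, let $x\in Z_i$ and let $x\to x+u$ be a free move of arm $j$. Its segment is compact and misses the closed set $Z_j$. So $y\to y+u$ is free for every $y$ sufficiently near $x$. Take points $y,z$ arbitrarily near $x$ that differ only in arm $i$ and have different answers. Then $y+u$ and $z+u$ have the same two properties near $x+u$. Hence $x+u\in Z_i$.

By (1) and a union bound, $\eta_k\le\rho_k/16$ holds for all $k$, except with the stated probability. Lemma 5(a) then shows that every arm is $\varepsilon$-settled. By Lemma 10(a), free moves take the estimates to within $\varepsilon/4$ of $\theta$, and these moves preserve $f$. ∎

In the setting of Huang et al. (2018), $f(\theta)$ maximizes $\sum_iR_i(\theta_i,y_i)$ over a finite set of decisions $y$. Break ties by a fixed order, and extend $f$ outside $[0,1]^K$ by clipping. Their index is $\sum_i\Lambda_i^{-2}$, where $\Lambda_i$ is the distance from $\theta$ to the set of points whose decision has a different $i$-th component.

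Changing only $\theta_i$ preserves the comparison between any two decisions with the same $i$-th component. So such a change cannot alter $f$ without altering that component. Hence $D_i\ge\Lambda_i$, and $G_0\le\sum_i\Lambda_i^{-2}$.

### Proof of Proposition 9

Run Screened-SR with budget $T$. Give its answer the level

$$\hat L=\min\frac{a\,n_k\,\hat g_k^2}{144},$$

where the minimum is over all executed phases. On $\mathcal E(L)\cap\{\hat L\ge L\}$, we have $\eta_k\le\hat g_k/12$ in every phase. The answer is then correct by Lemmas 5(b) and 7. On $\mathcal E(L_{\rm SR})$, inequality (7) and Lemma 5(a) give $\hat L\ge L_{\rm SR}$.

Also run the fixed confidence algorithm at each of the $J$ grid levels, allowing each run at most $T/J$ pulls. Give each completed run its own level $L$. Among all the answers obtained, return one of highest level.

Let $L^*=\max\{L_{\rm SR},L_{\rm FC}\}$, which we may assume positive. Exclude the following events.

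- The event $\mathcal E(L^*)^c$, of probability at most $4pK^2e^{-L^*}$.
- The event that some run of level at least $L^*$ returns a wrong answer. The levels are distinct integers, so this has probability at most $2e^{-L^*}$.
- If $L^*=L_{\rm FC}$, the event that the run at this level does not finish. This has probability at most $e^{-L^*}$.

Outside these events, some answer has level at least $L^*$, and every such answer is correct. ∎
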